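# Over-relaxation Accelerates the Relaxed CQ Algorithm for ℓ₁-type Constraints, with Applications to Compressed Sensing and Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed CQ algorithm replaces a constraint set by one half-space per iteration. The standard estimate for its relaxation parameter $\gamma\in(0,2)$ is best at $\gamma=1$. We consider $L$-Lipschitz constraint functions that are the sum of an $\ell_1$, group or nuclear norm term and a $\Lambda$-Lipschitz convex function. Under an exact penalty error bound with constants $\mu\le\Lambda\le L$, the constant choice $\gamma=2-\Lambda/L$, with a shortened gradient step, lowers the number of iterations needed to halve the error from order $L^2/\mu^2$ to order $L\Lambda/\mu^2$. No momentum or memory is used, and the dependence on $\gamma$ is sharp.

For noiseless Gaussian compressed sensing with vanishing sampling ratio and small gradient steps, we also find the exact scaling limit of the iterates. It is a gradient flow run at speed $\gamma/(2-\gamma)$. Above the Donoho–Tanner threshold this flow recovers the signal for every radius of the $\ell_1$ ball between zero and the correct one.

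*2020 Mathematics Subject Classification.* 90C25; 65K05; 94A12
*Keywords.* split feasibility problem, relaxed CQ algorithm, subgradient projection, over-relaxation, compressed sensing

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1}$$
Write $F=A^*(I-P_Q)A$. Byrne's CQ algorithm [3] is the iteration $x_{k+1}=P_C(x_k-\alpha F(x_k))$.

If $C=\{c\le0\}$ for a convex function $c$, one can avoid $P_C$ by using the half-spaces
$$C_k=\{x: c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad \xi_k\in\partial c(x_k).\tag{2}$$
This gives the relaxed CQ algorithm of Yang [24]. We leave $Q$ unrelaxed, since it is a single point in our applications.

**Algorithm 1.** *For $0<\alpha<2/\|A\|^2$, put $x_{k+1}=P_{C_k}(x_k-\alpha F(x_k))$.*

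Later variants use adaptive stepsizes [16] or a contraction step [9]. Kesornprom, Pholasa and Cholamjiak [15] proposed the following one.

**Algorithm 2.** *Fix $\nu\in(0,\frac12)$ and $\gamma\in(0,2)$. Put $y_k=P_{C_k}(x_k-\alpha_kF(x_k))$, where backtracking ensures $\alpha_k\|F(x_k)-F(y_k)\|\le\nu\|x_k-y_k\|$. With $d_k=x_k-y_k-\alpha_k(F(x_k)-F(y_k))$, put*
$$x_{k+1}=y_k-\gamma\delta_kd_k,\qquad \delta_k=\frac{\alpha_k\|(I-P_Q)Ay_k\|^2}{\gamma\|d_k\|^2}.\tag{3}$$

They establish weak convergence and test the method on an $\ell_1$ ball with $\gamma=1.8$. However, $\gamma$ cancels from (3). This raises the question of what a relaxation parameter can contribute to a half-space method.

The classical answer is that it contributes nothing to the order of the rate. Let $c$ be $L$-Lipschitz and satisfy an error bound with modulus $\mu$. Polyak's analysis of subgradient projections [20] gives order
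$$\frac{L^2}{\gamma(2-\gamma)\mu^2}\tag{4}$$
iterations to halve the error, and this is smallest at $\gamma=1$. Linear convergence of CQ algorithms under error bounds is studied in [22]. For general convex functions in high dimension, no subgradient method improves the order $L^2/\mu^2$ [18].

In this paper we show that the answer is different for $\ell_1$-type constraints.

1. Suppose that $c$ is an $\ell_1$-type term plus a $\Lambda$-Lipschitz convex function, and that the exact penalty bound (E\*) of Section 3 holds with $\mu\le\Lambda\le L$. With $\|A\|\le1$ and $\alpha=\min\{1,2-\gamma\}$, the count (4) can be replaced by
$$\frac1{\gamma\mu^2}\Big((2-\gamma)L^2+\frac{\Lambda^2}{2-\gamma}\Big).\tag{5}$$
Its minimum has order $L\Lambda/\mu^2$. Under the usual, weaker error bound the same holds with periodic averaging (Theorem 1). For $\mu=1$, (5) is the exact worst-case order for every $\gamma$ (Corollary 2).

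2. The gain is polynomial in concrete problems with $N$ unknowns. For sparse recovery in a union of two bases, the worst-case count falls from $N^{1/2}$ to $N^{1/4}$, and no sequence of relaxation parameters does better (Example 1). For motion deblurring of a fixed number of separated point sources, it falls from $\Omega(N^{2/3})$ to $O(N^{1/2})$ (Corollary 6).

3. For noiseless Gaussian measurements with $M/N\to0$ and small gradient steps, the iterates follow an explicit gradient flow on bounded intervals of rescaled time (Theorem 3). Above the phase transition they approach the signal even when the radius is too small and the SFP is inconsistent (Corollary 3).

Over-relaxation is known to give a square-root gain in linear problems, for successive over-relaxation [25] and for two subspaces [11]. It is also known to give finite termination for full-dimensional polyhedra [17, 14]. In our applications the solution set is a single point, and the gain has a different source, namely Lemma 1 below. Subgradient projections were applied to compressed sensing in [5, 16].

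Faster methods exist if one may use exact projections [19] or a mirror map adapted to the norm [8]. Our results concern methods with one Euclidean half-space projection per iteration.

## 2. Preliminaries and lemmas

We write $u_+=\max\{u,0\}$, and $\|\cdot\|$ is the Hilbert or operator norm.

Let $E$ be a finite product of spaces of real matrices, with the Frobenius inner product. The *$\ell_1$-type norm* $\|\cdot\|_*$ on $E$ is the sum of the nuclear norms of the blocks. Scalar blocks give the $\ell_1$ norm, column blocks give the group norm, and a single block gives the nuclear norm.

**Lemma 1.** *Let $z,z'\in E$ and $s\in\partial\|\cdot\|_*(z)$. There is $p\in E$ with*
$$2\|p\|_*=\|z'\|_*+\langle s,z'\rangle,\qquad \|p-z'\|\le\|z-z'\|.$$

*Proof.* It suffices to treat one block. Take a singular value decomposition $z'=\sum_i\lambda_iu_iv_i^T$, and put
$$\tau_i=\tfrac12(1-u_i^Tsv_i)\in[0,1],\qquad p=\sum_i\lambda_i(1-\tau_i)u_iv_i^T .$$
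The equality is then immediate.

For a matrix $y$ let $\hat y=\begin{pmatrix}0&y\\y^T&0\end{pmatrix}$, and let $P$ be the spectral projection of $\hat z$ for $(-\infty,0]$. Since $s$ is a subgradient at $z$, the symmetric contraction $\hat s$ is the identity on $\ker P$. Hence $\frac12(I-\hat s)\preceq P$.

The unit vector $w_i=(u_i,v_i)/\sqrt2$ satisfies $\hat z'w_i=\lambda_iw_i$ and $\tau_i=\frac12\langle w_i,(I-\hat s)w_i\rangle\le\|Pw_i\|^2$. Therefore
$$\lambda_i^2\tau_i^2\le\lambda_i^2\|Pw_i\|^2\le\|(\lambda_iI-\hat z)w_i\|^2=\tfrac12\|(z'-z)v_i\|^2+\tfrac12\|(z'-z)^Tu_i\|^2 .$$
Summing over $i$ gives the inequality. □

For the $\ell_1$ norm and vectors without zero entries, $p$ is $z'$ with the entries that changed sign set to zero.

We next recall Gordon's min–max comparison. The symbols $\zeta,\zeta'$ denote independent standard Gaussian vectors.

**Lemma 2.** [21] *Let $G$ be a standard Gaussian matrix, $U$ and $V$ compact sets, and $\psi$ continuous. For every real $a$,*
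$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}\{\langle v,Gu\rangle+\psi(u)\}<a\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{v\in V}\{\|u\|\langle\zeta,v\rangle+\|v\|\langle\zeta',u\rangle+\psi(u)\}\le a\Big).$$

The following consequence is standard.

**Lemma 3.** *Let $G$ be an $M\times N$ standard Gaussian matrix and $K\subset\mathbb R^N$ a nonempty compact convex set. Put $\delta=\mathbb E\operatorname{dist}(\zeta',K)^2$ and let $a>0$. With probability at least $1-2e^{-a^2/4}$,*
$$\|Ge\|+\max_{v\in K}\langle v,e\rangle\ge(\sqrt{M-1}-\sqrt\delta-a)\|e\|\qquad\text{for all }e.$$

*Proof.* Apply Lemma 2 to two unit spheres, with $\psi$ the support function of $K$. The second min–max is at least $\|\zeta\|-\operatorname{dist}(-\zeta',K)$. This function is $\sqrt2$-Lipschitz and has mean at least $\sqrt{M-1}-\sqrt\delta$, so Gaussian concentration applies. □

**Lemma 4.** [2, 7] *Let $\Psi:\mathbb R^N\to\mathbb R$ be convex and $v\in\partial\Psi(Z_0)$. The problem $X'\in-\partial\Psi(X)$, $X(0)=Z_0$, has a unique solution, and it is $\|v\|$-Lipschitz. The points $Z_{j+1}=(I+\varepsilon\partial\Psi)^{-1}Z_j$ satisfy $\|Z_j-X(j\varepsilon)\|\le2\varepsilon\sqrt j\,\|v\|$.*

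## 3. The over-relaxed projection method

From now on $C=\{c\le0\}\ne\emptyset$, where
$$c(x)=f(x)+\|Dx-b\|_*.\tag{6}$$
Here $f$ is convex and $\Lambda_f$-Lipschitz, $D:H_1\to E$ is linear with $\|D\|\le1$, and $b\in E$. Let $L>0$ be a Lipschitz constant of $c$. The $\ell_1$ ball of radius $t$ in $\mathbb R^N$ corresponds to $f\equiv-t$, $D=I$, $b=0$, $\Lambda_f=0$ and $L=\sqrt N$.

**Algorithm 3.** *Choose $x_0\in H_1$, $\gamma\in(0,2)$ and $\alpha>0$ with $\alpha\|A\|^2\le1$. Define*
$$r_k=(I-P_Q)Ax_k,\qquad z_k=x_k-\alpha A^*r_k,\qquad x_{k+1}=z_k+\gamma(P_{C_k}z_k-z_k).\tag{7}$$

For $\gamma=1$ this is Algorithm 1. We use the notation
$$\theta=2-\gamma,\qquad l_k(x)=c(x_k)+\langle\xi_k,x-x_k\rangle,\qquad g_k=l_k(z_k)_+,$$
$$\sigma_k=g_k/\|\xi_k\|,\qquad a_k=\gamma\sigma_k/\|\xi_k\|.$$
If $\xi_k=0$, then $g_k=0$ because $C\neq\emptyset$, and we set $\sigma_k=a_k=0$. Thus $x_{k+1}=z_k-a_k\xi_k$ and $\sigma_k=\operatorname{dist}(z_k,C_k)$.

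**Lemma 5.** *(1) If $Au\in Q$, then*
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\alpha\|r_k\|^2-\gamma\theta\sigma_k^2+2a_kc(u).\tag{8}$$
*(2) There is $p_k\in E$ with $\|p_k-(Dx_k-b)\|\le2\|x_{k+1}-x_k\|$ and*
$$2\big(f(x_k)+\|p_k\|_*\big)\le c(x_{k+1})-c(x_k)+\theta g_k+\alpha\langle\xi_k,A^*r_k\rangle+2\Lambda_f\|x_{k+1}-x_k\|.\tag{9}$$

*Proof.* (1) Since $\langle r_k,A(x_k-u)\rangle\ge\|r_k\|^2$, we have $\|z_k-u\|^2\le\|x_k-u\|^2-\alpha\|r_k\|^2$. Now expand $\|z_k-a_k\xi_k-u\|^2$ and use $\langle\xi_k,z_k-u\rangle\ge l_k(z_k)-c(u)$.

(2) Write $\xi_k=\eta_k+D^*s_k$ with $\eta_k\in\partial f(x_k)$ and $s_k\in\partial\|\cdot\|_*(Dx_k-b)$. Then
$$l_k(x)=f(x_k)+\langle\eta_k,x-x_k\rangle+\langle s_k,Dx-b\rangle.$$
Let $p_k$ be given by Lemma 1 for $z=Dx_k-b$ and $z'=Dx_{k+1}-b$. It satisfies the stated distance bound, and
$$c(x_{k+1})+l_k(x_{k+1})\ge2f(x_k)+2\|p_k\|_*-2\Lambda_f\|x_{k+1}-x_k\|.$$
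On the other hand,
$$l_k(x_{k+1})=l_k(z_k)-\gamma g_k\le-l_k(z_k)+\theta g_k=-c(x_k)+\alpha\langle\xi_k,A^*r_k\rangle+\theta g_k.$$
Combining the two inequalities gives (9). □

In (9) the values of $c$ telescope, and the violation $g_k$ is multiplied by $\theta=2-\gamma$. This is the source of the acceleration.

For the rest of this section, scale $A$ and $Q$ so that $\|A\|\le1$, take $\alpha\le1$, and assume $S\ne\emptyset$. Let $\mu>0$ and $\Lambda\ge\max\{\mu,\Lambda_f\}$. We consider two error bounds, each required for all $x\in H_1$ and $p\in E$:
$$\mu\operatorname{dist}(x,S)\le\big(f(x)+\|p\|_*\big)_++\Lambda\big(\|p-Dx+b\|+\operatorname{dist}(Ax,Q)\big),\tag{E}$$
$$\mu\operatorname{dist}(x,S)\le f(x)+\|p\|_*+\Lambda\big(\|p-Dx+b\|+\operatorname{dist}(Ax,Q)\big).\tag{E*}$$

**Remark 1.** Let $D=I$ and $b=0$. The usual error bound
$$\mu\operatorname{dist}(x,S)\le c(x)_++\Lambda_0\operatorname{dist}(Ax,Q)$$
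implies (E) with $\Lambda=\Lambda_0+\Lambda_f+\mu$. To see this, apply it at $p$ and use the triangle inequality. In the same way, the bound with $c(x)$ in place of $c(x)_+$ implies (E\*). This second form is an exact penalty condition, and it is the one that holds in exact signal recovery.

**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 3, put $\Delta_k=\operatorname{dist}(x_k,S)$, and let*
$$B=\frac{(\theta L+12\Lambda)^2}{\gamma\theta}+\frac{(\alpha L+8\Lambda)^2}{\alpha},\qquad n\ge\frac{4B}{\mu^2}.$$

*(1) Under (E\*), $\Delta_{k+n}\le\Delta_k/2$ for every $k$, and $\{x_k\}$ converges strongly and linearly to a point of $S$.*

*(2) Under (E), the average $\bar x=\frac1n\sum_{j=k}^{k+n-1}x_j$ satisfies $\operatorname{dist}(\bar x,S)\le\Delta_k/2$. Restarting from the average every $n$ steps therefore gives linear convergence.*

*For $\alpha=2-\gamma=\min\{1,\Lambda/L\}$, any $n\ge1000\,\Lambda\max\{L,\Lambda\}/\mu^2$ is admissible.*

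*Proof.* All sums run over $k\le j<k+n$. By (8) with $u\in S$, the sequence is Fejér monotone with respect to $S$. Taking $u=P_Sx_k$ gives
$$\sum_j\big(\alpha\|r_j\|^2+\gamma\theta\sigma_j^2\big)\le\Delta_k^2,\qquad\|x_{k+n}-x_k\|\le2\Delta_k.\tag{10}$$

Put
$$u_j=f(x_j)+\|p_j\|_*,\qquad v_j=\|p_j-Dx_j+b\|+\|r_j\|.$$
We have $\|x_{j+1}-x_j\|\le\|r_j\|+2\sigma_j$ and $g_j\le L\sigma_j$. Hence Lemma 5(2) yields
$$2u_j\le c(x_{j+1})-c(x_j)+(\theta L+4\Lambda)\sigma_j+(\alpha L+2\Lambda)\|r_j\|,$$
$$v_j\le3\|r_j\|+4\sigma_j.$$
Sum these inequalities, and apply (10) and the Cauchy–Schwarz inequality:
$$\begin{aligned}2\Big(\sum_ju_j\Big)_++2\Lambda\sum_jv_j&\le2L\Delta_k+\sum_j\big((\theta L+12\Lambda)\sigma_j+(\alpha L+8\Lambda)\|r_j\|\big)\\&\le\big(2L+\sqrt{nB}\big)\Delta_k.\end{aligned}$$
Since $B\ge16L\Lambda\ge L\mu$, the choice of $n$ gives $L/n\le\mu/4$ and $\sqrt{B/n}\le\mu/2$. Consequently
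$$\Big(\frac1n\sum_ju_j\Big)_++\frac\Lambda n\sum_jv_j\le\frac\mu2\Delta_k.\tag{11}$$

Under (E\*) we have $\mu\Delta_{k+n}\le\mu\Delta_j\le u_j+\Lambda v_j$ for each $j$. So (11) gives $\Delta_{k+n}\le\Delta_k/2$. Fejér monotonicity gives $\|x_i-x_k\|\le2\Delta_k$ for all $i\ge k$, which proves strong linear convergence.

Under (E), apply the error bound to $\bar x$ and the average of the $p_j$. By convexity its right side is at most the left side of (11). This proves (2).

Finally, if $\alpha=\theta=\min\{1,\Lambda/L\}$, then $\gamma\ge1$ and $B\le(13^2+9^2)\Lambda^2/\theta$. □

We call the least $n$ for which $\Delta_{k+n}\le\Delta_k/2$ always holds, over all starting points and choices of subgradients, the *halving time*. For $\alpha=\min\{1,\theta\}$ we have $B\le3(\theta L+12\Lambda)^2/(\gamma\theta)$, which gives (5).

The case $A=0$ is a result on Polyak's subgradient method.

**Corollary 1.** *Let $J=f+\|\cdot\|_*$ on $E$ be $L$-Lipschitz, where $f$ is convex and $\Lambda_f$-Lipschitz. Suppose that $J$ attains its minimum $J^*$ and that $J(x)-J^*\ge\mu\operatorname{dist}(x,\arg\min J)$ for all $x$. If $\Lambda=\Lambda_f+\mu\le L$, then*
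$$x_{k+1}=x_k-\Big(2-\frac\Lambda L\Big)\frac{J(x_k)-J^*}{\|\xi_k\|^2}\,\xi_k,\qquad\xi_k\in\partial J(x_k),$$
*has halving time $O(L\Lambda/\mu^2)$.*

*Proof.* Apply Remark 1 and Theorem 1 with $c=J-J^*$, $A=0$ and $Q=\{0\}$. □

We turn to lower bounds. They use subgradients in $\{-1,1\}^N$, which is the only choice when $x_k$ has no zero entry.

**Theorem 2.** *Let $c(x)=\|x\|_1-\|x^*\|_1$ on $\mathbb R^N$, $Q=\{Ax^*\}$ and $\xi_k\in\{-1,1\}^N$. Run (7) with arbitrary, possibly adaptive, parameters $\alpha_k\in[0,1]$ and $\gamma_k\in[0,2]$. Start at $x_0=x^*+e$ with $\|e\|=1$, and suppose that $\|x_n-x^*\|\le\frac12$.*

*(1) If $\gamma_k\le\gamma<2$ for all $k$, then*
$$n\ge\frac14\Big(\|Ae\|^2+\frac{\gamma}{2-\gamma}\cdot\frac{\|e\|_1^2}{N}\Big)^{-1}.$$

*(2) If $Ae=0$, then $n\ge\sqrt N/(4\|e\|_1)$.*

*Proof.* Since $|\langle\xi_k,e\rangle|\le\|e\|_1$ and $\|\xi_k\|=\sqrt N$,
$$\tfrac12\le\langle x_0-x_n,e\rangle\le\sum_{k<n}\Big(\alpha_k\|r_k\|\,\|Ae\|+\gamma_k\sigma_k\frac{\|e\|_1}{\sqrt N}\Big).$$
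The proof of (8) applies to these parameters and gives $\sum_k(\alpha_k\|r_k\|^2+\gamma_k(2-\gamma_k)\sigma_k^2)\le1$. Now (1) follows from the Cauchy–Schwarz inequality. For (2), use $\sigma_k\le\|z_k-x^*\|\le1$. □

**Corollary 2.** *Let $N$ be an integer, $2\le\Lambda\le L=\sqrt N$, $\gamma\in(0,2)$ and $\alpha=\min\{1,\theta\}$. Over all problems (6) with these constants that satisfy (E\*) with $\mu=1$, the worst halving time of Algorithm 3 has order*
$$\gamma^{-1}\big(\theta L^2+\Lambda^2/\theta\big).$$

*Proof.* The upper bound is Theorem 1. We give two examples with $A=0$ and $S=\{0\}$.

For $c=\|\cdot\|_1$ and $e$ a coordinate vector, Theorem 2(1) gives $n\ge\theta L^2/(4\gamma)$.

For the second example, fix $n$ and orthonormal vectors $e_0,\dots,e_n$. Put $x_0=e_n$ and, for $k<n$,
$$\xi_k=\frac{x_k}{\|x_k\|}+\sqrt{\Lambda^2-1}\,e_k,\qquad x_{k+1}=x_k-\frac{\gamma\|x_k\|}{\Lambda^2}\,\xi_k.$$
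Take $D=0$, $b=0$ and $f(x)=\max\{\|x\|,\max_k\langle\xi_k,x\rangle\}$. This function is $\Lambda$-Lipschitz, and (E\*) holds.

By induction, $\langle e_k,x_j\rangle\le0$ for $k<n$ and all $j$, with equality if $j\le k$. Hence $f(x_j)=\|x_j\|$ and $\xi_j\in\partial f(x_j)$ for $j<n$, so $\{x_k\}$ is a run of Algorithm 3. It satisfies $\|x_n\|^2=(1-\gamma\theta/\Lambda^2)^n$. Halving therefore requires $n\ge3\Lambda^2/(4\gamma\theta)$. □

**Remark 2.** The contraction step of Algorithm 2 does not give this gain. Inequalities (48), (52), (53) and (57) of [15] hold with $C_k$ in place of $C$. Together with the line search they give, for $u\in S$,
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-(1-2\nu)\|y_k-x_k\|^2-\|x_{k+1}-y_k\|^2.$$

In the setting of Theorem 2, take $A=(I_{N/2}\ \ 0)$, and let $x^*$ and $e$ be the first and last coordinate vectors. The last $N/2$ entries of $x_{k+1}-x_k$ have equal modulus. So the last entry moves by at most $\sqrt{2/N}\,\|x_{k+1}-x_k\|$. The displayed inequality bounds the sum of the squared steps by a constant depending only on $\nu$. Hence Algorithm 2 needs $\Omega(N)$ iterations.

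In this example $\|x-x^*\|\le c(x)+2\|A(x-x^*)\|$, so Algorithm 3 can halve the error in $O(\sqrt N)$ iterations.

## 4. The scaling limit of the over-relaxed method

In this section we determine the trajectory of Algorithm 3 for Gaussian measurements. We no longer assume that the SFP is consistent.

Consider a sequence of problems with $M\to\infty$ and $N/M\to\infty$. Fix $K\ge1$ and $\gamma\in(0,2)$, and put
$$\lambda=\sqrt{2\ln(N/M)},\qquad\omega=\frac{\sqrt M}{\lambda},\qquad h=\frac{2\gamma\omega^2}{\theta N}=\frac{\gamma}{2-\gamma}\cdot\frac{M}{N\ln(N/M)}.$$
We make the following assumptions.

- $A$ is an $M\times N$ standard Gaussian matrix.
- $x^*$ is a deterministic unit vector whose support $T$ has size $m\le K\omega^2$.
- $Q=\{Ax^*\}$ and $c(x)=\|x\|_1-t$, where $0\le t\le K\omega$.
- $\alpha=\kappa/N$, where $\kappa\to0$ and $\kappa\lambda^2\to\infty$.
- $x_0=0$ and $\xi_k\in\{-1,1\}^N$.

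Write $x_T$ for the restriction of $x$ to $T$, and define
$$\varphi(x)=\|x-x^*\|+\frac{\|x_T\|_1-t}{\omega},\qquad\Psi=\tfrac12\varphi_+^2.$$
Let $X$ solve $X'\in-\partial\Psi(X)$ with $X(0)=0$.

**Theorem 3.** *Under these assumptions, for every fixed $\tau_0>0$,*
$$\max_{kh\le\tau_0}\|x_k-X(kh)\|\to0\quad\text{in probability}.$$

*Proof.* Constants in $O(\cdot)$ depend only on $K$, $\gamma$ and $\tau_0$. All indices satisfy $kh\le\tau_0+1$. Note that $h\to0$, $m=o(M)$, and $\varphi$ is $(1+\sqrt K)$-Lipschitz.

*Step 1. Properties of $A$.* With probability tending to one, $\|A\|\le2\sqrt N$ and the following statements hold, with uniform $o(1)$ terms.

(a) For all $e$, $\ \|e_{T^c}\|_1+\|Ae\|/\lambda\ge(1-o(1))\,\omega\|e\|$.

(b) For each $Z$ supported on $T$ there is $W$ with $AW=Ax^*$ and
$$\|W-Z\|\le o(1)\|Z-x^*\|,\qquad\|W\|_1\le\|Z\|_1+(1+o(1))\,\omega\|Z-x^*\|.$$

For (a), apply Lemma 3 to the set $\{v:v_T=0,\ \|v\|_\infty\le\lambda\}$. Its value of $\delta$ is at most
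$$m+N\,\mathbb E(|\zeta_1|-\lambda)_+^2\le m+2N\lambda^{-3}e^{-\lambda^2/2}=o(M).$$

Statement (b) is a sharp form of the quotient property [23]. Choose $M$ disjoint blocks of size $\lfloor(N-m)/M\rfloor$ in $T^c$. Let $V$ consist of the vectors supported on these blocks with $\ell_1$ norm at most $1/M$ on each block. Then $\|v\|_1\le1$ and $\|v\|\le M^{-1/2}$ for $v\in V$.

Apply Lemma 2 to $A^T$, with $U$ the unit sphere of $\mathbb R^M$. The second min–max is at least $\max_{v\in V}\langle\zeta,v\rangle-\|\zeta'\|/\sqrt M$. The maximum here is an average of $M$ block maxima, so the whole expression equals $(1-o(1))\lambda$ in probability.

Thus the convex set $AV$ contains the centered ball of radius $(1-o(1))\lambda$. The columns of $A$ indexed by $T$ form a matrix of norm $(1+o(1))\sqrt M$. Hence $A(x^*-Z)=Aw$ for some $w\in(1+o(1))\,\omega\|Z-x^*\|\,V$, and we take $W=Z+w$.

We work on this event from now on.

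*Step 2. An energy inequality.* Put
$$b_k=\frac{\theta g_k}{2\omega},\qquad\rho_k=\|r_k\|\sqrt{\alpha/h}.$$
Then $a_k=hb_k/\omega$ and $\gamma\theta\sigma_k^2=2hb_k^2$. For $AW=Ax^*$, inequality (8) becomes
$$\|x_{k+1}-W\|^2\le\|x_k-W\|^2-h\rho_k^2-2hb_k^2+2hb_k\frac{\|W\|_1-t}{\omega}.\tag{12}$$
Take $W=x^*$ and use $\|x^*\|_1\le\sqrt K\,\omega$. This gives
$$\|x_k\|=O(1),\qquad h\sum_k(\rho_k^2+b_k^2)=O(1).\tag{13}$$

*Step 3. The mean step length.* Let $p_k$ be as in Lemma 5. We have $\|r_k\|=O(\omega/\sqrt\kappa)\rho_k$ and $a_kN=O(\omega)b_k$. Also $\|x_{k+1}-x_k\|\le\alpha\|A\|\|r_k\|+a_k\sqrt N$. Therefore
$$\|p_k-x_k\|=O(\sqrt h)(\rho_k+b_k),$$
$$\|A(p_k-x^*)\|=O(\omega)\big(\rho_k/\sqrt\kappa+b_k\big),$$
$$\alpha|\langle\xi_k,A^Tr_k\rangle|\le2\kappa\|r_k\|=O(\sqrt\kappa)\,\omega\rho_k.$$

Apply (a) to $e=p_k-x^*$. Since $\lambda\sqrt\kappa\to\infty$ and $\varphi$ is Lipschitz,
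$$\frac{\|p_k\|_1-t}{\omega}\ge\varphi(x_k)-o(1)(1+\rho_k+b_k).$$
Since $\kappa\to0$, inequality (9) now gives
$$\varphi(x_k)-b_k\le\frac{c(x_{k+1})-c(x_k)}{2\omega}+o(1)(1+\rho_k+b_k).$$
Moreover $h|c(x_k)|/\omega\le h(\sqrt N\|x_k\|+t)/\omega=O(\sqrt h)$. Summing and using (13), we obtain
$$h\sum_{k\in I}\big(\varphi(x_k)-b_k\big)\le o(1),\tag{14}$$
uniformly over intervals $I$ of indices.

*Step 4. Comparison with the flow.* Fix $\varepsilon\in(0,\frac12)$ and put $n=\lceil\varepsilon/h\rceil$. Let $Z_0=0$ and $Z_{j+1}=(I+nh\,\partial\Psi)^{-1}Z_j$.

These points are supported on $T$, because deleting the entries outside $T$ does not increase $\Psi$. They satisfy
$$Z_{j+1}-Z_j=-nh\,\beta_jv_j,\qquad\beta_j=\varphi(Z_{j+1})_+\le1,\qquad v_j\in\partial\varphi(Z_{j+1}).$$

Let $W_{jn}$ be the point associated with $Z_j$ by (b), and define the remaining $W_k$ by linear interpolation. Then $AW_k=Ax^*$ for all $k$. For $jn\le k<(j+1)n$ and all sufficiently large problems,
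$$W_{k+1}-W_k=-h\beta_jv_j+o(h),\qquad\|W_k-Z_{j+1}\|=O(\varepsilon),$$
$$\frac{\|W_{k+1}\|_1-t}{\omega}\le\beta_j+O(\varepsilon).$$

The subgradient inequality for $v_j$ and the identity $\beta_j\varphi(Z_{j+1})=\beta_j^2$ give
$$\|x_k-W_{k+1}\|^2\le\|x_k-W_k\|^2+2h\beta_j\varphi(x_k)-2h\beta_j^2+O(\varepsilon h).$$
Combine this with (12) for $W=W_{k+1}$:
$$\begin{aligned}\|x_{k+1}-W_{k+1}\|^2\le{}&\|x_k-W_k\|^2-2h(b_k-\beta_j)^2\\&+2h\beta_j\big(\varphi(x_k)-b_k\big)+O(\varepsilon h)(1+b_k).\end{aligned}$$

Sum over $k$. Use (14) on each of the boundedly many intervals on which $j$ is constant, and use (13) for the last term. Since $\|x_0-W_0\|=o(1)$, we get $\|x_k-W_k\|^2\le O(\varepsilon)+o(1)$.

By Lemma 4, $\|W_k-X(kh)\|=O(\sqrt\varepsilon)$. As $\varepsilon$ is arbitrary, the theorem follows. □

**Corollary 3.** *Under the assumptions of Theorem 3, the following hold uniformly for $kh\le\tau_0$, with errors tending to zero in probability.*

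*(1) If $m=o(\omega^2)$ and $t=o(\omega)$, then $x_k=(1-e^{-kh})x^*+o(1)$.*

*(2) If $m\le(1-\eta)^2\omega^2$ for a fixed $\eta\in(0,1)$, and $0\le t\le\|x^*\|_1$, then $\|x_k-x^*\|\le e^{-\eta^2kh}+o(1)$.*

*Proof.* In case (1), the definition of $\Psi$ gives $X'=-(X-x^*)+o(1)$ on $[0,\tau_0]$.

In case (2), $\varphi(x^*)\ge0$ and $\varphi(x)-\varphi(x^*)\ge\eta\|x-x^*\|$. Hence
$$\tfrac12\tfrac{d}{d\tau}\|X-x^*\|^2\le-\varphi(X)\big(\varphi(X)-\varphi(x^*)\big)\le-\eta^2\|X-x^*\|^2.$$
Now apply Theorem 3. □

**Remark 3.** In this regime $\gamma=1.8$ is exactly nine times as fast as $\gamma=1$, whereas (4) suggests that it is slower.

The condition $m<\omega^2$ reads $M>2m\ln(N/M)$, which is the asymptotic threshold for $\ell_1$ minimization [10]. Part (2) includes $t=0$. In that case $C=\{0\}$ and the exact CQ algorithm returns only the zero vector, while the relaxed algorithm still approaches the signal.

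## 5. Application to signal recovery

In this section $Q=\{Ax^*\}$ and the radius of the constraint is exact. We first consider deterministic matrices, under the restricted isometry condition for frames [4]. For $D=I$ it is the usual restricted isometry property.

**Corollary 4.** *Let $D$ be an $N'\times N$ matrix with $D^TD=I$, and let $Dx^*$ have at most $m$ nonzero entries. Suppose that*
$$\tfrac12\|D^Tw\|^2\le\|\Phi D^Tw\|^2\le\tfrac32\|D^Tw\|^2$$
*for all $2m$-sparse $w$. Put $R=\|\Phi\|$, $A=\Phi/R$ and $c(x)=\|Dx\|_1-\|Dx^*\|_1$. With the parameters of Theorem 1, Algorithm 3 converges to $x^*$ with halving time*
$$O\big(R\sqrt{N'/m}+R^2\big).$$

For $\alpha=\gamma=1$, the corresponding bound is $O(N'/m+R^2)$.

*Proof.* The map $\Theta w=(\Phi D^Tw,(I-DD^T)w)$ has restricted isometry constant of order $2m$ at most $\frac12$. By [12, Theorems 4.25 and 6.13], there are absolute constants $K_1,K_2$ such that, for all $p$,
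$$\|p-Dx^*\|\le K_1m^{-1/2}\big(\|p\|_1-\|Dx^*\|_1\big)+K_2\|\Theta(p-Dx^*)\|.$$
For every $x$ we have
$$\|x-x^*\|\le\|p-Dx^*\|+\|p-Dx\|,$$
$$\|\Theta(p-Dx^*)\|\le R\|A(x-x^*)\|+(R+1)\|p-Dx\|.$$
Since $R\ge2^{-1/2}$, it follows that $S=\{x^*\}$ and that (E\*) holds with $\mu=\sqrt m/K_1$ and $\Lambda=O(R\sqrt m)$. Apply Theorem 1 with $L=\sqrt{N'}$. □

**Example 1.** Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $q=2^j\ge4$. Put $\Phi=(I\ \ H\otimes H)$, so that $N=2q^2$ and $R=\sqrt2$. The columns of $\Phi$ have coherence $1/q$. Thus Corollary 4 applies with $D=I$ and $m=q/4$, and the halving time is $O(N^{1/4})$.

Let $e_1$ be the first coordinate vector and $\mathbf 1$ the vector of ones in $\mathbb R^q$. The vector $(e_1\otimes\mathbf 1,-\mathbf 1\otimes e_1)$ lies in $\ker\Phi$. After normalization it has $\|e\|_1^2=2q$.

By Theorem 2, every fixed $\gamma<2$ has halving time $\Omega(N^{1/2})$, and every sequence of parameters allowed in that theorem needs $\Omega(N^{1/4})$ iterations. Constant over-relaxation therefore attains the best possible order.

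For Gaussian matrices, the phase transition of $\ell_1$ minimization is located by the quantity [1]
$$\delta=\min_{\lambda\ge0}\delta(\lambda),\qquad\delta(\lambda)=m(1+\lambda^2)+(N-m)\,\mathbb E(|\zeta_1|-\lambda)_+^2.$$

**Corollary 5.** *Let $G$ be an $M\times N$ standard Gaussian matrix with $M<N$, and let $x^*$ be a fixed vector with $m\geq1$ nonzero entries. Put $A=G/(3\sqrt N)$ and $c(x)=\|x\|_1-\|x^*\|_1$. Suppose that $\delta\le(1-2\eta)M$ with $\eta\in(0,\frac12)$, and put $\ell=\ln(N/(\eta M))$. With probability at least $1-3e^{-\eta^2M/256}$, the halving time of Algorithm 3 is*
$$O\Big(\frac{N\ell}{\eta^2M}\Big)\ \text{ for }\alpha=\gamma=1,\qquad O\Big(\frac{N\sqrt\ell}{\eta^2M}\Big)\ \text{ for the parameters of Theorem 1}.$$

*Proof.* Since $\mathbb E(|\zeta_1|-\lambda)_+^2\le e^{-\lambda^2/2}$, replacing the minimizer of $\delta(\cdot)$ by its minimum with $\sqrt{2\ell}$ increases the value by at most $\eta M$. So some $\lambda\in(0,\sqrt{2\ell}\,]$ has $\delta(\lambda)\le(1-\eta)M$.

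We may assume $\eta\sqrt M\ge8$, since otherwise the probability bound is vacuous. Apply Lemma 3 to $\lambda\,\partial\|\cdot\|_1(x^*)$ with $a=\eta\sqrt M/8$. With the stated probability, $\|A\|\le1$ and
$$\tfrac14\eta\sqrt M\,\|x-x^*\|\le\lambda c(x)+\|G(x-x^*)\|\qquad\text{for all }x.$$
By Remark 1, (E\*) holds with $\mu=\eta\sqrt M/(4\lambda)$ and $\Lambda=4\sqrt N/\lambda$. Apply Theorem 1 with $L=\sqrt N$. □

For fixed $\eta$ and $M/N$, these bounds depend neither on the dimension nor on the sparsity. This is consistent with the nearly constant iteration counts in [15, Table 1], although those experiments include noise and an inexact radius.

For fixed $\eta$, the first bound has the right order. By the theorem of Garnaev and Gluskin [13], the kernel of every $M\times N$ matrix with $M<N$ contains a unit vector with $\|e\|_1^2=O(\max\{1,M/\ln(eN/M)\})$. Theorem 2(1) then shows that $\gamma=1$ needs $\Omega(\min\{N,(N/M)\ln(eN/M)\})$ iterations.

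## 6. Application to image restoration

Consider square images with $N$ pixels. Let $A$ be the horizontal motion blur that averages $w\ge2$ consecutive pixels, with periodic boundary conditions. Then $\|A\|=1$.

Suppose that $x^*$ consists of $m\geq1$ point sources, and that any two sources in the same row are at circular distance at least $2w$. Put $Q=\{Ax^*\}$ and $c(x)=\|x\|_1-\|x^*\|_1$.

**Corollary 6.** *Fix $w$ and $m$, and let $N\to\infty$. With the parameters of Theorem 1, Algorithm 3 converges to $x^*$ with halving time $O(N^{1/2})$. For every fixed $\gamma<2$ and every $\alpha\le1$, its halving time is $\Omega(N^{2/3})$.*

*Proof.* Let $T$ be the support of $x^*$, and let $s$ be its sign vector, equal to zero off $T$. The vector $v=wA^TAs$ is a sum of disjointly supported triangular profiles. It equals $s$ on $T$ and has modulus at most $1-1/w$ elsewhere. Also $\|As\|^2=m/w$. For $e=x-x^*$ it follows that
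$$c(x)\ge\langle v,e\rangle+\frac{\|e_{T^c}\|_1}{w}\ge-\sqrt{wm}\,\|Ae\|+\frac{\|e_{T^c}\|_1}{w}.$$

All columns of $A$ have norm $w^{-1/2}$, and those indexed by $T$ are orthogonal. Hence $\|e\|\le2\|e_{T^c}\|_1+\sqrt w\,\|Ae\|$. Together these give
$$\frac{\|e\|}{2w}\le c(x)+\big(\sqrt{wm}+1\big)\|Ae\|.$$
The upper bound follows from Remark 1 and Theorem 1.

For the lower bound, put $R=\lfloor N^{1/3}\rfloor$. Define $e(j)=(R-|j|)_+\cos(2\pi j/w)$ on one row, and $e=0$ elsewhere. The cosine sums to zero over any $w$ consecutive pixels. So $Ae$ has $O(R)$ nonzero entries, each of modulus at most $w$.

Moreover $\|e\|^2=\Omega(R^3)$ and $\|e\|_1\le R^2$. After normalization, $\|Ae\|^2=O(R^{-2})$ and $\|e\|_1^2=O(R)$. Theorem 2(1) now gives $n=\Omega(N^{2/3})$. □

## 7. Conclusions

For $\ell_1$-type constraints, the relaxation parameter changes the order of complexity of the relaxed CQ algorithm. Under the exact penalty bound (E\*) with $\Lambda\le L$, a constant parameter near 2 and a shorter gradient step replace $L^2/\mu^2$ by $L\Lambda/\mu^2$. The iterates remain Fejér monotone and the cost of an iteration is unchanged. The gain is substantial when $\Lambda\ll L$, as in the deterministic recovery problems above. We have not optimized the constants, and we report no numerical experiments.

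The scaling limit is proved for noiseless data, fixed $\gamma$ and small gradient steps. It does not cover stepsizes comparable to $\|A\|^{-2}$ or the line search of Algorithm 2.

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

[2] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[4] E.J. Candès, Y.C. Eldar, D. Needell, P. Randall, Compressed sensing with coherent and redundant dictionaries, Appl. Comput. Harmon. Anal. 31 (2011) 59–73.

[5] A. Carmi, P. Gurfil, Convex feasibility methods for compressed sensing, arXiv:1001.4387.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994) 221–239.

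[7] M.G. Crandall, T.M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971) 265–298.

[8] L. Ding, A.L. Wang, Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery, arXiv:2307.06873.

[9] Q.L. Dong, Y.C. Tang, Y.J. Cho, T.M. Rassias, "Optimal" choice of the step length of the projection and contraction methods for solving the split feasibility problem, J. Glob. Optim. 71 (2018) 341–360.

[10] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009) 1–53.

[11] M. Fält, P. Giselsson, Optimal convergence rates for generalized alternating projections, Proc. 56th IEEE Conference on Decision and Control, 2017.

[12] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

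[13] A.Yu. Garnaev, E.D. Gluskin, On widths of the Euclidean ball, Soviet Math. Dokl. 30 (1984) 200–204.

[14] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980) 388–414.

[15] S. Kesornprom, N. Pholasa, P. Cholamjiak, Efficient projective methods for the split feasibility problem and its applications to compressed sensing and image debluring, Filomat 35 (2021) 3241–3266.

[16] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[17] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[18] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[19] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, IEEE Trans. Inform. Theory 64 (2018) 4129–4158.

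[20] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9(3) (1969) 14–29.

[21] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Proc. 28th Conference on Learning Theory (2015) 1683–1709.

[22] J. Wang, Y. Hu, C. Li, J.-C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, Inverse Probl. 33 (2017) 055017.

[23] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1–13.

[24] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261–1266.

[25] D. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76 (1954) 92–111.
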